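# The coordinate-wise algorithm for the weighted Fused Lasso can need $p^{(1-o(1))p}$ rounds of splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Höfling, Binder and Schumacher (2010) solve the Fused Lasso on a weighted graph by alternating coordinate-wise optimization, fusion of equal coefficients and splitting by maximum flows. Their convergence proof uses the fact that $p$ coefficients have only finitely many partitions. We show that this count is essentially sharp. Over all weighted graphs and all designs of full column rank, the worst-case number of splitting rounds lies between $(cp/\log^3p)^p$ and $(p/\log p)^p$ for large $p$, where $c>0$ is a constant. The lower bound holds from the starting point zero and for every order of the coordinate updates. It concerns exact arithmetic, with every inner optimization run to convergence. The examples use graphs of large degree, very unequal edge weights and ill-conditioned designs.

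## 1 Introduction

The Fused Lasso (Tibshirani et al., 2005) penalizes both the coefficients of a regression and their differences. Given a graph on $\{1,\dots,p\}$ with edge set $E$ and positive weights, its loss function is

$$g(\beta)=\frac12\|y-X\beta\|^2+\lambda_1\sum_{k=1}^p w_k|\beta_k|+\lambda_2\sum_{\{k,l\}\in E}w_{kl}|\beta_k-\beta_l|. \tag{1}$$

Coordinate-wise optimization can stall on this function, because equal neighbors may have to move together. Friedman et al. (2007) therefore added fusion steps in the case $X=I$. Höfling, Binder and Schumacher (2010), below HBS, treat general designs and graphs. They fuse equal neighbors until no progress is possible and then use a maximum flow to split the fused sets. They prove that splitting can occur at only finitely many points, none of which is visited twice. This leaves open how many of these points one execution can visit.

Exponential examples are known for several related methods, beginning with the simplex method (Klee and Minty, 1972). De Loera, Haddock and Rademacher (2020) gave one for Wolfe's minimum-norm-point method. Disser and Mosis (2026) obtained such examples for Wolfe's original insertion rule and for the Lawson–Hanson algorithm. Regularization paths can also have exponential length (Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012). In these results a state is a subset of the variables, possibly with signs, so $p$ variables allow only $2^{O(p)}$ states.

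A state of the HBS algorithm is a partition, and there are $p^{(1-o(1))p}$ partitions. This alone does not make an algorithm slow. The basic form of cut pursuit (Landrieu and Obozinski, 2017; Raguet and Landrieu, 2018) uses similar cuts, but solves its reduced problems exactly and never fuses, so it makes at most $p-1$ refinements.

In this article we show that the HBS algorithm can need $p^{(1-o(1))p}$ rounds. We know of no earlier lower bound for a fuse-and-split method that is superexponential in the number of coefficients. Almost every coefficient in our examples is a digit of a counter whose base is nearly $p$. Making an optimization method run a counter or a circuit is a known strategy for the simplex method (Friedmann, 2011; Fearnley and Savani, 2015). The main difficulty here is to control the counter with only $o(p)$ further coefficients.

Section 2 describes the algorithm and states the bounds. The examples are constructed in Section 3 and discussed in Section 4. All proofs are in the appendix.

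## 2 The Algorithm

Throughout, $X$ has full column rank and logarithms are natural unless indicated.

### 2.1 Fusing and splitting

Let $\mathfrak F$ be a partition of the coefficients into connected blocks. A vector that is constant on the blocks is an *$\mathfrak F$-minimum* if changing the value of a single block cannot decrease $g$. A *run on $\mathfrak F$* repeatedly minimizes $g$ over the value of one block and returns a cluster point that is an $\mathfrak F$-minimum. Any order of updates that achieves this is allowed. Like HBS, we count a run as one operation.

The *groups* of $\beta$ are the maximal connected sets on which $\beta$ is constant. They form a partition $\mathfrak P(\beta)$. We call $\beta$ *stable* if it is a $\mathfrak P(\beta)$-minimum. Algorithm 2 of HBS is as follows.

1. **Start.** Make a run on the partition into singletons.
2. **Fuse.** Make runs on the current $\mathfrak P(\beta)$ until $\beta$ is stable.
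3. **Split.** Refine the groups by maximum flows and make a run on the refined partition. If $\beta$ changes, return to 2. Otherwise stop.

Step 2 ends, since each of its runs returns either a stable point or a point with fewer groups.

A group $P$ with nonzero value is split in the following way. For $k\in P$, let $d_k$ be the derivative with respect to $\beta_k$ of all terms of (1) except the edges inside $P$. Up to a constant, the cut with source side $S\subseteq P$ in the flow network of HBS has capacity

$$\operatorname{cut}(S)=\sum_{k\in S}d_k+\lambda_2\sum_{k\in S,\ l\in P\setminus S,\ \{k,l\}\in E}w_{kl}. \tag{2}$$

The residual graph yields three sets: the smallest minimizer of (2), the complement of the largest minimizer, and the rest of $P$. Their connected components are the new blocks. If the minimizer $S$ is unique, these are the components of $S$ and of $P\setminus S$.

Groups with value zero have a separate rule, used only when splitting the other groups leaves $\beta$ unchanged. Its details will not matter.

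A *round* is an execution of step 3. The loss decreases strictly whenever $\beta$ changes, so the number of rounds equals the number of stable points visited.

### 2.2 The number of rounds

The first theorem makes the counting argument of HBS quantitative. Write $\operatorname{Bell}(n)$ for the number of partitions of an $n$-element set.

**Theorem 1.** *On a graph of average degree $\bar d$, the algorithm makes at most $\min\{\operatorname{Bell}(p+1),(\bar d+2)^p\}$ rounds.*

Our main result nearly matches it.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\lambda_1\ge0$, $\lambda_2>0$, let $p$ be sufficiently large, and let $m$ be an integer with $2\le m\le p/\log^3p$. Then there is an instance of (1) with invertible $X$, all $w_k=1$, and at most $c_2\,pm\log p$ weighted edges, on which every execution started at $\beta=0$ makes at least $(c_1m)^p$ rounds.*

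*This remains true if the runs after the first are replaced by any procedure that returns an $\mathfrak F$-minimum, such as exact minimization over the vectors constant on the blocks.*

Let $R(p)$ be the largest number of rounds over all instances with $p$ coefficients and all executions. Let $R(p,\bar d)$ be the same maximum over graphs of average degree at most $\bar d$.

**Corollary 1.** *For some $c>0$ and all large $p$,*

$$\Big(\frac{cp}{\log^3p}\Big)^p\le R(p)\le\Big(\frac p{\log p}\Big)^p.$$

*In particular, $\log R(p)=p\log p-\Theta(p\log\log p)$. If $\bar d\le p$ and $\log\bar d/\log\log p\to\infty$, then $R(p,\bar d)=\bar d^{\,(1+o(1))p}$.*

## 3 The Construction

We first show that the algorithm can be made to follow a prescribed block coordinate descent through integer points. We then construct a very long descent of this kind.

### 3.1 Schedules

Let $q$ be a strictly convex quadratic function on $\mathbb R^N$. We call its coordinates *tokens* and divide them into *classes*. Class $c$ has $n_c$ tokens and a *range* $I_c$ of at least two consecutive integers.

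Consider points $z^0,\dots,z^T$ whose coordinates lie in their ranges. Token $i$ *moves at step $t$* if $z_i^{t+1}\ne z_i^t$. A subset of $\{0,\dots,T-1\}$ is *separable* if some affine function $L$ has $L(z^t)>0$ on that subset and $L(z^t)<0$ for all other $t<T$.

**Definition 1.** The sequence is a *schedule of length $T$* if the following conditions hold.

- **(S1)** At each step at least one token moves, and at most one moves in each class. The *action* $\alpha_c(t)$ records which token of class $c$ moves and in which direction, or that none moves.
- **(S2)** If $i$ moves at step $t$, then $(z_i^{t+1}-z_i^t)\,\partial_iq(z^t)<0$. Moreover $\partial_iq(z^{t+1})=0$, except that this derivative may be positive if $z_i^{t+1}$ is the bottom of the range and negative if it is the top.
- **(S3)** For each class $c$, set of actions $\mathcal A$ and $\varphi\in\{0,\dots,4\}$, the set $\{t:t\equiv\varphi \pmod 5,\ \alpha_c(t)\in\mathcal A\}$ is separable.

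By (S2), each step minimizes $q$ over the moving tokens, within the intervals spanned by their ranges. Thus $q$ decreases strictly and the points $z^t$ are distinct.

**Theorem 3.** *Let $\lambda_1\ge0$ and $\lambda_2>0$. Given a schedule of length $T$, put $\ell_c=2+2\lceil\log_2n_c\rceil$. There is an instance of (1) with invertible $X$, all $w_k=1$,*

$$p=N+2+11\sum_c\ell_c|I_c|\qquad\text{and}\qquad |E|\le1+\sum_c(n_c+11)\ell_c|I_c|,$$

*on which every execution started at zero makes at least $T$ rounds. The runs after the first may return arbitrary $\mathfrak F$-minima.*

The important point is that a class needs only $O(\ell_c)$ extra coefficients for each value in its range.

### 3.2 How to define the graph and the design

Think of each token as a boat that can be tied up at any integer in its range. At each integer there are a few *ports*, shared by the whole class. A minimum cut sends every port up or down. A token with a port on each side stays fused to one of them, however strongly it is pulled. It comes free only when all its ports go the other way. We can therefore select a token by steering the ports, which we do with leaves attached to them.

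For the precise construction, translate the schedule so that all ranges are positive. By rescaling the edge weights we may take $\lambda_2=1$.

**Labels.** Name the tokens of class $c$ by distinct binary strings of length $\lceil\log_2n_c\rceil$. The class has $\ell_c$ labels: two special labels $*$ and $**$, and all pairs (position, binary symbol). Let $\Lambda_i$ consist of the two special labels and the pairs occurring in the name of $i$. At step $t$, color the labels as follows.

- If no token of the class moves, $*$ is *up* and all other labels are *down*.
- If $i$ decreases, $\Lambda_i$ is up and all other labels are down.
- If $i$ increases, $\Lambda_i$ is down and all other labels are up.

The coloring depends only on $\alpha_c(t)$. Every token that does not move has labels of both colors.

**Ports.** Choose $\delta>0$ so that $2\delta$ is smaller than the least eigenvalue of the Hessian of $q$, and smaller than $|\partial_iq(z^t)|$ whenever $i$ moves at step $t$. Choose $V>\max_{i,t}|\partial_iq(z^t)|$.

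For each $a\in I_c$, create a *cluster* $(c,a)$ with one port for each label, and write $a_\pi=a$ for its ports $\pi$. For a token $i$ of class $c$, put $\Omega_{ia}=\delta+V$ if $a$ is an endpoint of $I_c$, and $\Omega_{ia}=\delta$ otherwise. Join $i$ to the ports of this cluster with labels in $\Lambda_i$, by *token edges* of weight $\omega_{ia}=\Omega_{ia}/|\Lambda_i|$.

Let $\bar a_i$ be the midpoint of the range of $i$. For $0<\theta<\delta$, define

$$\tilde q(z)=q(z)-\delta\sum_i(z_i-\bar a_i)^2+\theta\sum_iz_i,$$

which is strictly convex. Let $\iota_i^t$ be $1$ if $z_i^t$ is the top of its range, $-1$ if it is the bottom, and $0$ otherwise. The subtracted squares cancel the contribution of the weights $\delta$ at the other clusters:

$$D_i(t):=\partial_i\tilde q(z^t)+\sum_{a\ne z_i^t}\Omega_{ia}\operatorname{sign}(z_i^t-a)=\partial_iq(z^t)+\theta+V\iota_i^t. \tag{3}$$

Also put $D_i^*=\theta+V\iota_i^0$. Fix $\theta$ so that no $D_i(t)$ or $D_i^*$ is an integer multiple of any $\omega_{ia}$. Then choose

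$$W>\max_t\sum_i|D_i(t)|+\text{(total weight of the token edges)}, \tag{4}$$

and join the ports of each cluster in a path with edges of weight $W$.

**Leaves.** Give each port ten leaves, one for each residue $\varphi$ modulo 5 and each color. A leaf $v$ has port $\pi(v)$ and sign $\varepsilon_v$, which is $1$ for up and $-1$ for down. It is *active at $t$* if $t$ has its residue and the label of its port has its color at step $t$. Thus each port has exactly one active leaf, and no leaf is active at two consecutive steps.

By (S3) there are affine functions $L_v$ such that, for $t<T$,

$$L_v(z^t)\ge6W\ \text{ if $v$ is active at $t$},\qquad L_v(z^t)<0\ \text{ otherwise}.$$

Join each leaf to its port by an edge of weight $U>\max_{v,t}|L_v(z^t)|$.

**The design.** Add two coefficients $\xi,\xi'$, joined only to each other by a *starting edge*. Write $z$ for the token coordinates of $\beta$ and $o_v=\beta_v-\beta_{\pi(v)}$. Define

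$$\begin{aligned}
f(\beta)={}&\tilde q(z)+\sum_v\varepsilon_v\big(U+L_v(z)\big)o_v\\
&+\frac K2\Big[\sum_\pi(\beta_\pi-a_\pi)^2+\sum_vo_v^2+(\xi-1)^2+(\xi'-1)^2\Big]\\
&+\Big(\frac{\xi+\xi'}2-1\Big)\Big[\nabla q(z^0)^\top z+\sum_v\varepsilon_v\big(U+L_v(z^0)\big)o_v\Big].
\end{aligned}\tag{5}$$

The last line steers the first run towards $z^0$. For large $K$ the quadratic $f$ is strictly convex (Appendix B). We can then choose an invertible $X$ and a response $y$ with

$$\tfrac12\|y-X\beta\|^2=f(\beta)-\lambda_1\sum_k\beta_k+\text{constant}.$$

We take $K$ large, and finally give the starting edge a sufficiently large weight.

### 3.3 A schedule that counts

Let $m\ge2$ and $h\ge1$, let $r\ge2$ be even, and put $n=rh$. The counter has *digits* $x_0,\dots,x_{n-1}\in\{0,\dots,m\}$ and starts at $(m,0,\dots,0)$. In each cycle it takes the largest $j$ with $x_j>0$, decreases $x_j$ by one and, if $j<n-1$, raises $x_{j+1}$ from $0$ to $m$. It stops at $x=0$. Digit $j$ is decreased $m^{j+1}$ times, so there are at least $m^n$ cycles.

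Exact minimization has to stop a digit after one unit. We arrange this by coupling the digit to a binary *slider*, which is later reset against *registers* holding sums of digits. These auxiliary tokens are shared between digits.

Let $e_s$ be the unit vectors of $\mathbb R^r$, with indices read modulo $r$. Put

$$\Delta_s=e_s-me_{s+1}\quad(0\le s<r),\qquad\Delta_r=e_{r-1}.$$

Let $s(j)=j\bmod r$ for $j<n-1$, and $s(n-1)=r$. The *bank* of digit $j$ is $b(j)=(\lfloor j/r\rfloor,\ j\bmod2)$. The auxiliary tokens are:

- registers $u_0,\dots,u_{r-1}$ with range $\{0,\dots,hm\}$;
- sliders $\sigma_0,\dots,\sigma_r$ with range $\{0,1\}$;
- *bits* with range $\{0,1\}$: markers $\mu_0,\dots,\mu_{r-1}$, a flag $\nu$, and $\gamma_{b,1},\dots,\gamma_{b,m+1}$ for each of the $2h$ banks $b$.

The digits form two classes according to the parity of their index, and so do the registers. Each slider and each bit forms its own class.

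A cycle begins with all sliders and bits equal to zero and $u=\sum_ix_ie_i$. With $j$ as above, it has five steps. References to $j+1$ are omitted when $j=n-1$.

- **Step 0.** Set $\mu_{j\bmod r}=1$.
- **Step 1.** Set to one the flag, the first $x_j$ bits of bank $b(j)$, and all bits of bank $b(j+1)$.
- **Step 2.** Decrease $x_j$ by one, and set $x_{j+1}=m$ and $\sigma_{s(j)}=1$.
- **Step 3.** Set all bits to zero.
- **Step 4.** Set $\sigma_{s(j)}=0$ and replace $u$ by $u-\Delta_{s(j)}$.

**Theorem 4.** *For a suitable strictly convex quadratic $q$, these steps form a schedule of length at least $5m^n$.*

## 4 Discussion

For general weighted graphs and designs, the counting argument behind the convergence theorem of HBS gives the correct leading term of $\log R(p)$. A better inner solver does not change this. Since exact reduced solutions without fusion need at most $p-1$ refinements, the long executions are caused by discarding earlier splits.

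The result is compatible with the running times that HBS report on chains and grids. Theorem 1 rules out superexponential behavior at bounded degree, and our bound is superexponential in $p$, not in $|E|$. Our weights and condition numbers are very large. We make no claim about executions stopped at a fixed tolerance, or about the Huber variant of the algorithm.

We leave open whether $2^{\Omega(p\log p)}$ rounds are possible with equal edge weights, and which power of $\log p$ is correct in Corollary 1.

## Appendix A. Proof of Theorem 1

Let $\beta$ be stable, with zero set $Z$. Consider the subspace of vectors that vanish on $Z$ and are constant on the other groups of $\beta$. Adjacent groups have different values, so the restriction of $g$ to this subspace is differentiable at $\beta$. By stability its gradient vanishes there. Strict convexity makes $\beta$ its unique minimizer.

Hence $\beta$ is determined by the partition of $\{0,\dots,p\}$ into $Z\cup\{0\}$ and the nonzero groups. This gives the first bound.

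For the second, choose a rooted spanning tree in every group. Each vertex records its parent or, if it is a root, whether its value is zero. These records determine the subspace. Their number is at most $\prod_k(\deg k+2)\le(\bar d+2)^p$. ∎

## Appendix B. Proof of Theorem 3

We use the following standard fact.

**Lemma 1** (see Debreu, 1952). *Let $H_0$ be symmetric and $H_1$ positive semidefinite. If $H_0$ is positive definite on $\ker H_1$, then $H_0+KH_1$ is positive definite for all large $K$.*

The Hessian of (5) has this form. The kernel of $H_1$ consists of the token directions, on which $H_0$ is the Hessian of $\tilde q$. So there are $K_0$ and $\alpha>0$ with $H_0+K_0H_1\succeq\alpha I$.

Up to a constant, $g$ is the sum of $f$, the edge penalties and $\lambda_1\sum_k(|\beta_k|-\beta_k)$. The last term is separable, convex and nonnegative, and each summand vanishes when its coefficient is positive.

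For fixed $K$, the set $\{\beta:\xi=\xi'=0,\ g(\beta)\le g(0)\}$ is compact and does not depend on the weight of the starting edge. Choose this weight larger than the absolute partial derivatives of the squared error loss on that set. No single update then moves $\xi$ or $\xi'$, so both remain zero throughout the first run.

Let $\bar\beta^t$ be the integer vector with tokens $z^t$, with the ports and leaves of every cluster $(c,a)$ equal to $a$, and with $\xi=\xi'=1$. Below, $o(1)$ refers to $K\to\infty$ with the schedule fixed. All estimates are uniform in $t$, in the execution and in the weight of the starting edge, so one choice of $K$ serves for all of them.

**Lemma 2.** *Suppose that $\bar\beta^t$ is constant on the blocks of $\mathfrak F$ and that $\{\xi,\xi'\}$ is a block. Then every $\mathfrak F$-minimum is within $O(K^{-1/2})$ of $\bar\beta^t$ in all coordinates other than the tokens. The same estimate, with $t=0$, holds for the ports and leaves after the first run.*

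*Proof.* Put $\zeta=\beta-\bar\beta^t$, which is constant on blocks. By optimality of each block, the sum of $\partial_kf(\beta)$ over a block is bounded in absolute value by $2\lambda_1p$ plus the total weight of the edges other than the starting edge. Also, $\nabla f(\bar\beta^t)$ does not depend on $K$. Therefore

$$\alpha\|\zeta\|^2+(K-K_0)\,\zeta^\top H_1\zeta\le\zeta^\top\big(\nabla f(\beta)-\nabla f(\bar\beta^t)\big)=O(\|\zeta\|).$$

It follows that $\|\zeta\|=O(1)$ and $\zeta^\top H_1\zeta=O(1/K)$, which gives the claim.

For the first run, replace the entries $\xi,\xi'$ of $\bar\beta^0$ by zero. Then $\zeta$ vanishes in these two coordinates, and the same argument applies to the others. ∎

For $t<T$ we make three definitions.

- $G^t_{ca}$ consists of the ports and leaves of cluster $(c,a)$ and the tokens $i$ of class $c$ with $z_i^t=a$.
- A point is *docked at $t$* if $\xi=\xi'$, its other coordinates are within $O(K^{-1/2})$ of $\bar\beta^t$, and every token and leaf is exactly equal to an adjacent port.
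- A partition is *prepared for step $t$* if $\{\xi,\xi'\}$ is a block and every other block lies in some $G^t_{ca}$. In addition, the tokens moving at step $t$ and the leaves active at $t$ must be singletons, and every other token and leaf must share a block with an adjacent port.

We also record what (S2), (3) and the choice of $\delta,V,\theta$ give. If $i$ moves from $a$ to $a'$ at step $t$, then

$$\operatorname{sign}(a-a')\,D_i(t)>\Omega_{ia},\qquad|D_i(t+1)|<\Omega_{ia'}. \tag{6}$$

Moreover, $|D_i^*|<\Omega_{i,z_i^0}$ for every $i$.

**Lemma 3.** *The first run returns a point docked at $0$. If $1\le t<T$ and $\mathfrak F$ is prepared for step $t-1$, then every $\mathfrak F$-minimum is docked at $t$.*

*Proof.* Put $t=0$ in the first case. Lemma 2 applies in both cases, so the ports, the leaves and the tokens sharing a block with a port are already close to $\bar\beta^t$.

Fix all coordinates except the singleton tokens. No two tokens are adjacent, so the remaining function is a strictly convex quadratic plus a separable convex function. Such a function has only one coordinate-wise minimum, its global minimum. It therefore suffices to exhibit one.

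For a singleton token $i$, put $a=z_i^t$, $\omega=\omega_{ia}$ and $\ell=|\Lambda_i|$. Put $D=D_i^*$ in the first case and $D=D_i(t)$ in the second. Let $p_1\le\dots\le p_\ell$ be the values of its ports in the cluster at $a$. The subdifferential of $x\mapsto\omega\sum_k|x-p_k|$ at $p_j$ contains

$$[(2j-2-\ell)\omega,\ (2j-\ell)\omega].$$

These intervals cover $[-\Omega_{ia},\Omega_{ia}]$. Since $|D|<\Omega_{ia}$ and $D$ is not a multiple of $\omega$, the number $-D$ is interior to one of them. Place $i$ at the corresponding $p_j$.

When all singleton tokens are placed in this way, $z=z^t+o(1)$. By (3) and (5), the remaining terms of $g$ have derivative $D+o(1)$ with respect to token $i$. The placement is thus a coordinate-wise minimum, which proves the claim for tokens.

Now let $v$ be a singleton leaf. Up to a constant, $g$ as a function of $o_v$ is

$$\tfrac K2o_v^2+d\,o_v+U|o_v|$$

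plus a nonnegative term vanishing at $o_v=0$. In the first case $d=o(1)$. In the second case $d=\varepsilon_v(U+L_v(z^t))+o(1)$, and $v$ is inactive at $t$ because it was active at $t-1$. In both cases $|d|<U$, so $o_v=0$. ∎

**Lemma 4.** *From a point docked at $t$, fusing leads to a stable point $\bar\beta^t+o(1)$ whose groups are $\{\xi,\xi'\}$ and the sets $G^t_{ca}$.*

*Proof.* Since $\bar\beta^t$ is integral, it is constant on the groups of a docked point. A run on these groups preserves the equalities between ports and adjacent tokens and leaves. By Lemma 2 its result is again docked at $t$, with no accumulation of error, and has $\xi=\xi'=1+o(1)$. It remains to show that the ports of each cluster are equal at the resulting stable point.

Suppose that they are not equal in cluster $(c,a)$. Then their largest value exceeds $a$ or their smallest is below $a$. We treat the first case, the second being symmetric.

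Let $P\subseteq G^t_{ca}$ be a group containing a port of largest value, and differentiate $g$ along the indicator vector of $P$. No $o_v$ changes in this direction. There are three contributions.

- The terms $K(\beta_\pi-a)$ are positive.
- At least one path edge leaves $P$. Each such edge leads to a lower port and contributes $W$.
- The tokens in $P$ contribute $\sum_{i\in P}D_i(t)+o(1)$. Together with the token edges at this cluster that leave $P$, this is less than $W$ in absolute value, by (4).

The derivative is positive, contradicting stability. ∎

**Lemma 5.** *At the stable point of Lemma 4, splitting produces a partition prepared for step $t$.*

*Proof.* All groups have positive values, and stability gives $\sum_{k\in P}d_k=0$ in each group $P$. By symmetry $d_\xi=d_{\xi'}=0$, so this pair is not split.

In $P=G^t_{ca}$, the derivatives for tokens, leaves and ports are

$$d_i=D_i(t)+o(1),\qquad d_v=\varepsilon_v\big(U+L_v(z^t)\big)+o(1),\qquad d_\pi=\tilde d_\pi-\sum_{v:\,\pi(v)=\pi}d_v.$$

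Here $\tilde d_\pi$ is $K(\beta_\pi-a)$ plus the signed weights of the edges from $\pi$ to tokens outside $P$. The value $K(\beta_\pi-a)$ is common to all ports of $P$. By $\sum_{k\in P}d_k=0$ and (4), it is less than $W$ in absolute value. Hence $|\tilde d_\pi|<2W$.

Let $S$ minimize (2), with indicator $\chi$. Assign to each port the term $\tilde d_\pi\chi_\pi$ and to each leaf the term

$$d_v(\chi_v-\chi_{\pi(v)})+U|\chi_v-\chi_{\pi(v)}|. \tag{7}$$

An inactive leaf has $|d_v|<U$, so it lies on the same side as its port.

Call $S$ the up side and $P\setminus S$ the down side. If a port lies on the side of its color, then (7) for its active leaf has minimum $-L_v(z^t)+o(1)\le-6W+o(1)$, attained only with the leaf on the other side. If the port lies on the wrong side, the minimum is zero.

Moving a port and its inactive leaves across the cut changes all other terms by less than $5W$. Indeed, $\tilde d_\pi$ accounts for less than $2W$, the path edges for at most $2W$, and the token edges for less than $W$. Thus every port lies on the side of its color, and every active leaf is separated from its port.

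Given the sides of the ports, including token $i$ in $S$ changes the cut by

$$D_i(t)+\omega_{ia}\big(\#\text{down labels in }\Lambda_i-\#\text{up labels in }\Lambda_i\big)+o(1).$$

This is nonzero by the choice of $\theta$, so $S$ is unique. By (6), a moving token lies on the side towards which it moves. All its ports lie on the other side, so it becomes a singleton. Every other token has ports on both sides and stays in a component with one of them. ∎

*Proof of Theorem 3.* By Lemmas 3 and 4, the first stable point is $\bar\beta^0+o(1)$. Suppose that the algorithm has reached the stable point of Lemma 4 for some $t<T-1$. By Lemmas 5 and 3, the run after the split returns a point docked at $t+1$. In particular $\beta$ changes, so the algorithm fuses and reaches the stable point of Lemma 4 for $t+1$.

The points $z^0,\dots,z^{T-1}$ are distinct, so there are at least $T$ rounds. The numbers of coefficients and edges follow directly from Section 3.2. ∎

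## Appendix C. Proof of Theorem 4

Write $\eta$ for a generic bit and $N_b=r+1+2h(m+1)$ for the number of bits. Put

$$C=1+N_b+hm(m+1),\qquad\kappa_j=5C(4m^2)^{n-1-j}.$$

Define the linear functions

$$\bar\sigma=\sum_s\sigma_s,\qquad\rho=\sum_jx_je_j+\sum_s\sigma_s\Delta_s-u,\qquad\tau=\sum_j\kappa_j\Big(\sum_a\gamma_{b(j),a}\Big)e_j.$$

All five steps preserve $\rho=0$. In particular, each register is a sum of $h$ digits after Step 4, so it stays in its range. We take

$$q=\frac12\sum_j\kappa_j(x_j+1)^2+\frac12\sum_\eta(\eta+\bar\sigma-1)^2+\sum_s\sigma_s\Big(C+\frac{\sigma_s}2+\Delta_s^\top u\Big)-\tau^\top\rho+\frac A2\|\rho\|^2.$$

The last two terms form an augmented Lagrangian for the constraint $\rho=0$, with the multiplier $\tau$ stored in the bits.

**Lemma 6.** *For large $A$, the function $q$ is strictly convex.*

*Proof.* By Lemma 1 it suffices to consider the subspace $\rho=0$. Put $Y=\sum_jx_je_j$ and $Z=\sum_s\sigma_s\Delta_s$, so that $u=Y+Z$ there. Twice the quadratic part of $q$ is

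$$\sum_j\kappa_jx_j^2+\sum_\eta(\eta+\bar\sigma)^2+\|\sigma\|^2+2Z^\top(Y+Z).$$

The last term is at least $-\|Y\|^2/2\ge-h\|x\|^2/2$, and $\kappa_j>h$. The expression is therefore positive unless $x$, $\sigma$ and all bits vanish, in which case $u=0$ as well. ∎

**Lemma 7.** *The sequence satisfies (S2).*

*Proof.* At points with $\rho=0$,

$$\partial_{x_j}q=\kappa_j(x_j+1)-\tau^\top e_j,\qquad\nabla_uq=\tau+\sum_s\sigma_s\Delta_s,\qquad\partial_\eta q=\eta+\bar\sigma-1,$$

$$\partial_{\sigma_s}q=\Big[C+\sigma_s+\Delta_s^\top u+\sum_\eta(\eta+\bar\sigma-1)\Big]-\tau^\top\Delta_s.$$

Along the sequence $\bar\sigma\in\{0,1\}$, and the bracket lies in $[1,2C]$.

In Steps 0 and 1 we have $\bar\sigma=0$. The moving bits rise, and their derivatives change from $-1$ to $0$. In Step 3 we have $\bar\sigma=1$. The moving bits fall, and their derivatives change from $1$ to $0$.

In Step 2, let $a\ge1$ be the old value of $x_j$. Since $r$ is even, indices congruent modulo $r$ have equal parity, and distinct such indices have distinct banks. Hence, both before and after the step,

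$$\tau^\top e_j=\kappa_ja,\qquad\tau^\top e_{j+1}=\kappa_{j+1}(m+1)\quad\text{if }j<n-1.$$

The derivative for $x_j$ changes from $\kappa_j$ to $0$, and that for $x_{j+1}$ from $-m\kappa_{j+1}$ to $0$. Furthermore,

$$\tau^\top\Delta_{s(j)}=\kappa_ja-m(m+1)\kappa_{j+1}\ge\kappa_j/2>2C,$$

where the subtracted term is absent if $j=n-1$. The slider thus has negative derivative before and after it rises to the top of its range.

In Step 4 we have $\tau=0$. The slider has positive derivative before and after it falls to the bottom of its range. The registers move by $-\Delta_{s(j)}$, while their gradient changes from $\Delta_{s(j)}$ to $0$. ∎

**Lemma 8.** *The sequence satisfies (S3).*

*Proof.* At the beginning of Steps 0 to 4, the triple $(\sum_s\mu_s,\nu,\bar\sigma)$ equals

$$(0,0,0),\quad(1,0,0),\quad(1,1,0),\quad(1,1,1),\quad(0,0,1),$$

respectively. On binary triples, the Hamming distance to a fixed triple is affine. By subtracting a large multiple of this distance, we can make any affine function negative at the other four residues. It therefore suffices to separate the times within one residue. Within a residue, complements of separable sets are separable, so for a bit we need only separate the times at which it moves.

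In Steps 0 and 2, every action is a function of the largest index $j$ with $x_j>0$. With $M=2m+1$ we have

$$\sum_{i<j}M^ix_i<M^j/2. \tag{8}$$

For any signs $\epsilon_i\in\{-1,1\}$, the sum $\sum_i\epsilon_iM^ix_i$ therefore has sign $\epsilon_j$. This separates any condition on $j$.

In Step 3, a bit $\eta$ moves exactly when $\eta-\frac12>0$. In Step 4, every action is a function of the unique $s$ with $\sigma_s=1$, so a signed sum of the sliders suffices.

In Step 1, the flag always moves, and only the bank bits remain to be treated. Fix $\gamma_{b,a}$. Put $\epsilon_i=1$ if $b(i)=b$, or if $i<n-1$ and $b(i+1)=b$. Put $\epsilon_i=-1$ otherwise, and let

$$L=\sum_i\epsilon_iM^ix_i-\Big(a-\frac12\Big)\sum_{i:\,b(i)=b}M^i\mu_{i\bmod r}.$$

Only the marker $\mu_{j\bmod r}$ is nonzero. There are three cases.

- If $b(j)=b$, the second sum equals $M^j$. By (8), $L$ has the sign of $x_j-a+\frac12$.
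- If $j<n-1$ and $b(j+1)=b$, the second sum vanishes by parity, and $L>0$.
- Otherwise $\epsilon_j=-1$, and $L<0$.

Thus $L$ is positive when the bit moves and negative when it does not. ∎

*Proof of Theorem 4.* Some token moves in every step. Two digits or two registers that move together have indices of different parity. This gives (S1). Lemmas 6 to 8 give the remaining requirements, and there are at least $m^n$ cycles of five steps. ∎

## Appendix D. Proof of Theorem 2 and Corollary 1

Apply Theorem 3 to the schedule of Theorem 4. The four classes of digits and registers have $\ell_c=O(\log n)$ and ranges of size $m+1$ or $hm+1$. There are $O(r+hm)$ other classes, each of constant cost. Since $rh=n$, the instance has

$$n+O(r+hm\log n)\ \text{ coefficients}\qquad\text{and}\qquad O(nm\log n)\ \text{ edges}.$$

Take $h=\lceil\log p\rceil$. For $n\le p$ and $m\le p/\log^3p$, the number of coefficients is at most $n+c_3p/\log p$, with an absolute constant $c_3$. Let $r$ be the largest even integer with $rh\le p-c_3p/\log p$.

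Bring the number of coefficients up to $p$ with isolated vertices, each contributing $\frac12(\beta_k-1)^2$ to $f$. They take the value one in the first run and never change. Since $p-n=O(p/\log p)$ and $m\le p$, the number of rounds is at least

$$m^n\ge m^p\,p^{-O(p/\log p)}\ge(c_1m)^p.$$

This proves Theorem 2.

The lower bound on $R(p)$ follows with $m=\lfloor p/\log^3p\rfloor$. The upper bound follows, for large $p$, from Theorem 1 and the inequality $\operatorname{Bell}(n)<(0.792\,n/\log(n+1))^n$ of Berend and Tassa (2010).

For $R(p,\bar d)$, take

$$m=\Big\lfloor\min\Big\{\frac{\bar d}{2c_2\log p},\ \frac p{\log^3p}\Big\}\Big\rfloor.$$

The graph of Theorem 2 then has average degree at most $\bar d$. The assumptions on $\bar d$ give $c_1m=\bar d^{\,1-o(1)}$, and Theorem 1 supplies the matching upper bound. ∎
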